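\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,times,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\def\mP{\mathbb P}
\def\mE{\mathbb E}
\def\mR{\mathbb R}
\def\mS{\mathbb S}
\def\mK{\mathcal K}
\def\mM{\mathcal M}
\def\mG{\mathcal G}
\def\mN{\mathcal N}
\def\one{\mathbf 1}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Coupling the Weights of a Random Feature Block:\\ On Optimal Rates and Tails for ReLU Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ReLU random feature block approximates the arc-cosine kernel using $r$ Gaussian weight vectors. Zhou, Xiong and Singh bounded the probability of a uniform error above $\epsilon$ by a term exponentially small in $r\epsilon^2$, and for independent weights this order cannot be improved. We keep every weight vector exactly Gaussian, optimize over their joint law, and determine the best possible bound. In dimension $d$, the optimal failure probability is $\exp\{-\Theta_d(r\epsilon^{1-1/d})\}$ above a threshold of order $r^{-1/2-3/(2(d-1))}$, and it equals one below a threshold of the same order. A single coupling attains the bound for all $\epsilon\le1$ above the threshold. We also give a bound $\exp\{-r\epsilon/16\}$ with absolute constants, and identify the exact optimal exponent as $r\to\infty$ for every compact input set.
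\end{abstract}

\section{Introduction}

Random features \cite{Rah07} connect Bayesian neural networks (BNNs) to deep Gaussian processes (DGPs) \cite{Dam13,Cut17}. Zhou, Xiong and Singh \cite{Zho18} make this connection modular, by placing a random feature block and a Bayesian linear block at each node of a computation skeleton \cite{Dan16}. Given the weights of the feature blocks, the prior of their network is a DGP with empirical kernels $\hat\mK$. Their Theorem 1 compares $\hat\mK$ with its expectation $\mK$. For $r$ ReLU features and a compact set $\mM\subset\mR^d$ of vectors of norm at most $c_\mM$, it bounds the error by $\epsilon$ on all non-collinear pairs, except with probability
\begin{equation}\label{eq:source}
c_1c_\mM\,\mathrm{diam}(\mM)^2\exp\Big\{-\frac{r\epsilon^2}{8(1+d)\nu_\mM^2}\Big\},
\end{equation}
where $\nu_\mM$ depends on $\mM$. The proof uses independence of the weight vectors. The model does not need it: the DGP interpretation is conditional on the weights, and $\mE\hat\mK=\mK$ involves only their marginals. We ask how small \eqref{eq:source} can be made when each weight vector is Gaussian and their joint law is free.

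\medskip
Three lines of work bear on this question. {\bf First}, for independent weights, chaining bounds for product processes \cite{Men16} give error $O(\sqrt{(d+t)/r})$ on the unit ball with probability $1-e^{-t}$, when $d+t\le r$. This is the right order. Compositions of independent layers are studied in \cite{Dan16,Buc21}. A {\bf second} line introduces dependence. Orthogonal directions \cite{Yu16} and coupled lengths \cite{Row18,Rei25} reduce the variance. Spherical-radial rules \cite{Mun18} come with a uniform bound, under boundedness assumptions, whose exponent is still of order $r\epsilon^2/d$. Quasi-Monte Carlo features \cite{Avr16,Hua24,Hua25} reach error $1/r$ up to logarithms for sufficiently regular integrands, and \cite{Clo26} studies spectral approximation by deterministic quadrature. A {\bf third} line approximates zonoids by zonotopes, that is, an average of the functions $|u^Tx|$ by $r$ terms. The optimal rate there is $r^{-1/2-3/(2(d-1))}$ \cite{Bou89,Bou93,Mat96,Sie23}. This is the work closest to ours: we take from it the exponent, its lower bound, and the method of halving a point set by partial colorings. It concerns one ridge function, whereas a kernel involves a product of two, and it has no Gaussian constraint and hence no failure probability.

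\medskip
{\bf The cost of Gaussian marginals.} Gaussian lengths are unbounded, so every block occasionally contains a very long weight vector. We show that this event determines the optimal tail. The other features can partly compensate for a long vector by vacating the directions near it, and one vector of squared length $t$ then costs an error of order $(t/r)^{d/(d-1)}$. Table \ref{tab:compare} lists the resulting bounds. To our knowledge, the optimal tail over couplings has not been determined before.

\begin{table}[h]
\centering
\caption{\label{tab:compare}Probability of a uniform error above $\epsilon\le1$ on the unit ball. In all rows each weight vector is $N(0,I_d)$.}
\begin{tabular}{lll}
\toprule
Joint law & Range & Failure probability\\
\midrule
Independent, by chaining & $\epsilon\ge C\sqrt{d/r}$ & $\exp\{-\Theta(r\epsilon^2)\}$\\
Coupled, Theorem \ref{thm:free} & $\epsilon\ge C\sqrt{d/r}$ & at most $\exp\{-r\epsilon/16\}$\\
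Optimal, Theorems \ref{thm:upper} and \ref{thm:lower} & $\epsilon\ge C_d\,r^{-1/2-3/(2(d-1))}$ & $\exp\{-\Theta_d(r\epsilon^{1-1/d})\}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Preliminaries}

{\bf Notation.} Throughout, $d\ge2$, $\sigma(s)=\max(s,0)$, and $\mu$ is the uniform probability measure on the unit sphere $\mS\subset\mR^d$. We write $\sigma_x(u)=\sigma(u^Tx)$ and
$$m=d-1,\qquad \gamma=\frac12+\frac{3}{2m}.$$

{\bf Kernels.} For weights $w_1,\dots,w_r\in\mR^d$, the empirical kernel and the arc-cosine kernel \cite{Cho09} are
$$\hat\mK(x,y)=\frac1r\sum_{i=1}^r\sigma_x(w_i)\sigma_y(w_i),\qquad
\mK(x,y)=\mE_{w\sim N(0,I_d)}\,\sigma_x(w)\sigma_y(w)=d\int\sigma_x\sigma_y\,d\mu.$$
In a BNN, $x$ and $y$ are the activations that enter the block. We set
$$\Delta_\mM=\sup_{x,y\in\mM}|\hat\mK(x,y)-\mK(x,y)|,\qquad \Delta=\Delta_\mS.$$
By homogeneity, $|\hat\mK(x,y)-\mK(x,y)|\le\Delta\|x\|\|y\|$ for all $x,y$. A bound on $\Delta$ therefore covers every compact set, collinear pairs included, through $\Delta_\mM\le c_\mM^2\Delta$.

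\section{Coupled random feature blocks: optimal rate and tail}

We first state the optimal bound, and then describe the block that attains it. All proofs are in the supplement.

\begin{definition}
A \emph{Gaussian block} of width $r$ is a joint law of $(w_1,\dots,w_r)$ under which every $w_i$ has law $N(0,I_d)$.
\end{definition}

\begin{theorem}\label{thm:upper}
There are $c_d,C_d>0$ such that for every $r$ there is a Gaussian block of width $r$ with
$$\mP(\Delta>\epsilon)\le\exp\{-c_d\,r\epsilon^{1-1/d}\}\qquad\text{for all } C_d\,r^{-\gamma}\le\epsilon\le1.$$
\end{theorem}

Both the range and the exponent are optimal.

\begin{theorem}\label{thm:lower}
There are $c_d',C_d'>0$ such that every Gaussian block of width $r$ has $\Delta\ge c_d'r^{-\gamma}$ with probability one, and
$$\mP(\Delta>\epsilon)\ge\exp\{-C_d'\,r\epsilon^{1-1/d}\}\qquad\text{for all }0<\epsilon\le1.$$
\end{theorem}

{\bf Remark 1.} For $t\ge1$ and $\epsilon\le1$, the least width that gives error $\epsilon$ with probability $1-e^{-t}$ is thus
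$$\Theta_d\big(\epsilon^{-2+6/(d+2)}+t\,\epsilon^{-1+1/d}\big).$$
Dependence is necessary for both gains. For independent weights and $x\in\mS$, the variance of $\hat\mK(x,x)$ is $5/(4r)$. The central limit theorem then rules out any rate beyond $r^{-1/2}$, and Cram\'er's theorem rules out any exponent beyond order $r\epsilon^2$.

\medskip
{\bf Remark 2.} Consider a BNN from \cite{Zho18} with $L$ ReLU blocks of input dimension $d$, and draw each from Theorem \ref{thm:upper}. The architecture and the kernels $\mK$ are unchanged. For large $r$, all $L$ blocks have $\Delta\le C_dr^{-\gamma}$ with probability at least $1-L\exp\{-c_dr^{1/2-1/d}\}$. For $d=3$ the rate is $r^{-5/4}$.

\subsection{Constructing the block from directions and lengths}

Parallel weight vectors affect $\hat\mK$ only through the sum of their squared lengths. We therefore arrange the features in parallel clusters and make this sum constant in each cluster. A long vector needs a large cluster. The first proposition places the directions so that some of the clusters can be large.

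\begin{proposition}\label{prop:dir}
For every integer $B_0\ge2$ there are $C,r_0$, depending on $d$ and $B_0$, with the following property. For $r\ge r_0$ and every integer $B$ with $B_0\le B\le r/(8d)$, there are directions $u_i\in\mS$ and integers $r_i\ge B_0$ with $\sum_ir_i=r$ such that
$$\theta(B):=\frac1r\sum_{i:\,r_i\ge B}r_i\ge B^{-36m},\qquad
\sup_{x,y\in\mS}\Big|d\sum_i\frac{r_i}{r}\sigma_x(u_i)\sigma_y(u_i)-\mK(x,y)\Big|\le C\Big\{r^{-\gamma}+\Big(\frac Br\Big)^{d/m}\Big\}.$$
\end{proposition}

The second shows that large clusters are rarely needed.

\begin{proposition}\label{prop:len}
For every integer $j_0\ge2$, the law $\chi^2_d$ is a mixture $\sum_{j\ge j_0}p_j\lambda_j$ of probability laws such that
\begin{enumerate}
\item[(a)] for every $n\ge2^j$ there are $n$ random variables, each with law $\lambda_j$, whose sum is $nd$ almost surely;
\item[(b)] $p_j\le Cd\exp(-2^j/8)$ for $j>j_0$, with $C$ an absolute constant.
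\end{enumerate}
\end{proposition}

By (b) we can fix $j_0=j_0(d)$ with $\sum_{j>j_0}2^{36mj}p_j\le1$. Put $B_0=2^{j_0}$, and set $\theta(B)=1$ for $B>r/(8d)$. For $r\ge\max(r_0,8dB_0)$, Algorithm \ref{alg:block} defines the block of Theorem \ref{thm:upper}.

\begin{algorithm}[h]
\caption{\label{alg:block}A coupled Gaussian block}
\begin{algorithmic}
\STATE Draw $J$ with $\mP(J=j)=p_j/\theta(2^j)$ for $j>j_0$, and $J=j_0$ otherwise. Set $B=2^J$.
\IF{$B\le r/(8d)$}
\STATE Take the directions $u_i$ and cluster sizes $r_i$ of Proposition \ref{prop:dir}.
\FOR{each $i$}
\STATE Draw $r_i$ numbers $S$ with sum $r_id$, each with law $\lambda_J$ if $r_i\ge B$ and with law $\lambda_{j_0}$ otherwise.
\STATE Form the $r_i$ vectors $\sqrt S\,u_i$.
\ENDFOR
\ELSE
\STATE Form $r$ vectors in a fixed direction, with independent squared lengths of law $\lambda_J$.
\ENDIF
\STATE Apply one independent Haar orthogonal matrix to all $r$ vectors, and output them in uniformly random order.
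\end{algorithmic}
\end{algorithm}

\section{High dimension and general input sets}

{\bf Absolute constants.} The constants of Theorem \ref{thm:upper} depend on $d$. A simpler coupling replaces $r\epsilon^2$ by $r\epsilon$ in all dimensions at once.

\begin{theorem}\label{thm:free}
There is an absolute constant $C$ such that for all $r\ge d$ there is a Gaussian block of width $r$ with $\mP(\Delta>\epsilon)\le\exp\{-r\epsilon/16\}$ for all $\epsilon\ge C\sqrt{d/r}$.
\end{theorem}

{\bf The exact exponent.} For fixed $\mM$ and $\epsilon$, we can identify the best coefficient of $r$ in \eqref{eq:source}. Write $k_v(x,y)=\sigma_x(v)\sigma_y(v)$, and let $\|\cdot\|_\mM$ be the supremum norm on $\mM\times\mM$. Define
$$\Gamma(v)=\inf_{n\ge1,\ v_1,\dots,v_n\in\mR^d}\|k_v+k_{v_1}+\dots+k_{v_n}-\mK\|_\mM,\qquad
E_\mM(\epsilon)=\frac12\inf\{\|v\|^2:\Gamma(v)>\epsilon\}.$$
So $\Gamma(v)$ is the error forced by one term $k_v$ when all other terms are free.

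\begin{theorem}\label{thm:exact}
For every compact $\mM\subset\mR^d$ containing a nonzero vector, and every $\epsilon>0$,
$$\lim_{r\to\infty}\frac1r\log\inf\mP(\Delta_\mM>\epsilon)=-E_\mM(\epsilon),$$
where the infimum is over all Gaussian blocks of width $r$.
\end{theorem}

{\bf Remark 3.} Since $\Gamma(v)\le c_\mM^2\|v\|^2$, we always have $E_\mM(\epsilon)\ge\epsilon/(2c_\mM^2)$. For the unit ball and $\epsilon\le1$, Theorems \ref{thm:upper} and \ref{thm:lower} give $E_\mM(\epsilon)=\Theta_d(\epsilon^{1-1/d})$.

\section{Discussion}

We determined how well a ReLU block with Gaussian weights can concentrate around its kernel. The smallest attainable error is set by the spacing of the directions, and the tail by a single long weight vector. We have not tracked the dependence on $d$ in Theorems \ref{thm:upper} and \ref{thm:lower}, and the improvement of the rate over $r^{-1/2}$ is mainly of interest for narrow layers. Our constructions establish existence; we do not analyze the cost of sampling them.

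\begin{thebibliography}{99}\small
\bibitem{Avr16} H. Avron, V. Sindhwani, J. Yang and M. Mahoney. Quasi-Monte Carlo feature maps for shift-invariant kernels. \emph{JMLR} 17, 2016.
\bibitem{Bou93} J. Bourgain and J. Lindenstrauss. Approximating the ball by a Minkowski sum of segments with equal length. \emph{Discrete Comput. Geom.} 9, 1993.
\bibitem{Bou89} J. Bourgain, J. Lindenstrauss and V. Milman. Approximation of zonoids by zonotopes. \emph{Acta Math.} 162, 1989.
\bibitem{Buc21} S. Buchanan, D. Gilboa and J. Wright. Deep networks and the multiple manifold problem. \emph{ICLR}, 2021.
\bibitem{Cho09} Y. Cho and L. Saul. Kernel methods for deep learning. \emph{NeurIPS}, 2009.
\bibitem{Clo26} A. Cloninger, Q. T. Le Gia and H. N. Mhaskar. Spectral bounds for kernel quadrature. arXiv:2609.00553, 2026.
\bibitem{Cut17} K. Cutajar, E. Bonilla, P. Michiardi and M. Filippone. Random feature expansions for deep Gaussian processes. \emph{ICML}, 2017.
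\bibitem{Dam13} A. Damianou and N. Lawrence. Deep Gaussian processes. \emph{AISTATS}, 2013.
\bibitem{Dan16} A. Daniely, R. Frostig and Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. \emph{NeurIPS}, 2016.
\bibitem{Hab67} S. Haber. A modified Monte-Carlo quadrature II. \emph{Math. Comp.} 21, 1967.
\bibitem{Hua25} Y. Huang and Z. Huang. Randomized quasi-Monte Carlo features for kernel approximation. arXiv:2503.06041, 2025.
\bibitem{Hua24} Z. Huang, J. Sun and Y. Huang. Quasi-Monte Carlo features for kernel approximation. \emph{ICML}, 2024.
\bibitem{Lov15} S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. \emph{SIAM J. Comput.} 44, 2015.
\bibitem{Mat96} J. Matou\v sek. Improved upper bounds for approximation by zonotopes. \emph{Acta Math.} 177, 1996.
\bibitem{Men16} S. Mendelson. Upper bounds on product and multiplier empirical processes. \emph{Stochastic Process. Appl.} 126, 2016.
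\bibitem{Mun18} M. Munkhoeva, Y. Kapushev, E. Burnaev and I. Oseledets. Quadrature-based features for kernel approximation. \emph{NeurIPS}, 2018.
\bibitem{Rah07} A. Rahimi and B. Recht. Random features for large-scale kernel machines. \emph{NeurIPS}, 2007.
\bibitem{Rei25} I. Reid, S. Markou, K. Choromanski, R. Turner and A. Weller. Variance-reducing couplings for random features. \emph{ICLR}, 2025.
\bibitem{Row18} M. Rowland et al. Geometrically coupled Monte Carlo sampling. \emph{NeurIPS}, 2018.
\bibitem{Sie23} J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285, 2023.
\bibitem{Wan11} B. Wang and R. Wang. The complete mixability and convex minimization problems with monotone marginal densities. \emph{J. Multivariate Anal.} 102, 2011.
\bibitem{Yu16} F. Yu, A. T. Suresh, K. Choromanski, D. Holtmann-Rice and S. Kumar. Orthogonal random features. \emph{NeurIPS}, 2016.
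\bibitem{Zho18} H. H. Zhou, Y. Xiong and V. Singh. Building Bayesian neural networks with blocks: on structure, interpretability and uncertainty. arXiv:1806.03563, 2018.
\end{thebibliography}

\newpage
\section{Supplement}

We first list the results that we quote, then prove the two propositions, and finally the four theorems. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line.

\subsection{Quoted results}

{\bf Partial coloring \cite{Lov15}.} Let $\chi^0\in[-1,1]^n$, $v_l\in\mR^n$ and $\kappa_l\ge0$, with $\sum_le^{-\kappa_l^2/16}\le n/16$. Then some $\chi\in[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$ and satisfies $|\langle\chi-\chi^0,v_l\rangle|\le\kappa_l\|v_l\|$ for all $l$. The published statement has finitely many $v_l$ and coordinates arbitrarily close to $\pm1$. The form above, with countably many $v_l$, follows by compactness.

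\medskip
{\bf Complete mixability \cite{Wan11}.} If a law has a nonincreasing density on $[0,b]$ and mean at least $b/n$, then there are $n$ random variables with this law whose sum is constant.

\medskip
{\bf Zonotopes \cite{Bou89}.} If $a_i\ge0$, $u_i\in\mS$ and $1\le\sum_{i=1}^ra_i|u_i^Tx|\le1+\eta$ for all $x\in\mS$, then $\eta\ge cr^{-\gamma}$.

\subsection{The proofs for directions and lengths}

\subsubsection{Chaining a partial coloring}

\begin{lemma}\label{lem:chain}
Let $p\ge1$ and $H>0$, and let $\mG\subset\mR^n$ lie in the ball of radius $\alpha$ about $0$. Suppose that for every $t\in(0,1]$, $\mG$ is covered by the ball of radius $t\alpha$ about $0$ and at most $Ht^{-p}$ further balls of that radius. Then for every $\chi^0\in[-1,1]^n$ there is $\chi\in[-1,1]^n$, with at least $n/2$ coordinates equal to $\pm1$, such that
$$\sup_{g\in\mG}|\langle\chi-\chi^0,g\rangle|\le C_p\,\alpha(H/n)^{1/p}.$$
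\end{lemma}

\begin{proof}
For $t>1$ no further balls are needed. Put $t_j=2^{-j}(32H/n)^{1/p}$ for $j\ge0$. Let $\mN_j$ consist of $0$ and the centers of those further balls at scale $t_j$ that meet $\mG$. It has at most $2^{jp}n/32$ nonzero elements. For $j\ge1$, each nonzero $v\in\mN_j$ has a parent $v'\in\mN_{j-1}$ with $\|v-v'\|\le3t_j\alpha$.

Apply partial coloring with $\kappa=0$ for the nonzero elements of $\mN_0$, and $\kappa=4\sqrt{2jp}$ for the differences $v-v'$ at level $j$. This is allowed since $\frac n{32}\sum_{j\ge0}(2/e^2)^{jp}\le n/16$. Following parents until we reach $0$ or $\mN_0$, we get
$$|\langle\chi-\chi^0,v\rangle|\le\sum_{j\ge1}12\sqrt{2jp}\,t_j\alpha\qquad\text{for all }v\in\textstyle\bigcup_j\mN_j.$$
Every $g\in\mG$ is a limit of such $v$.
\end{proof}

\subsubsection{Cells and mirror pairs}

{\bf Faces.} Let $e$ range over the $2d$ signed coordinate vectors. For $h=(h_e)\in\mR^{2d}$, let $F_e(h)$ be the set of $u\in\mS$ at which $\exp(h_e)u^Te$ is the largest of these $2d$ values. These \emph{faces} are the radial projections of the facets of a box.

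Every probability vector $\pi$ close enough to uniform equals $(\mu(F_e(h)))_e$ for some $\|h\|\le1$. Indeed, the convex function $\Phi(h)=\int\log\max_e\{\exp(h_e)u^Te\}\,d\mu(u)$ has partial derivatives $\mu(F_e(h))$. If $h$ is not constant, there are $e\perp e'$ with $h_e$ maximal and $h_{e'}<h_e$, and then $\mu(F_e(h))>\mu(F_e(0))=1/(2d)$. So $0$ is the unique minimizer of $\Phi$ on the hyperplane $\sum_eh_e=0$. For $\pi$ close to uniform, $\Phi(h)-\pi^Th$ therefore has a minimum inside the unit ball of that hyperplane. There $\nabla\Phi-\pi$ has equal entries with sum zero, so it vanishes.

\medskip
{\bf Cells.} Fix $h$ with $\|h\|\le1$. The pullback of $\mu$ to a facet has a smooth positive density. Invert its Knothe--Rosenblatt map, which is formed by the successive conditional distribution functions, and project radially. This gives a bijection $T_e:[0,1]^m\to F_e(h)$ that carries Lebesgue measure to the normalized restriction of $\mu$. Its first and second derivatives are bounded by $C$, uniformly in $h$.

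A \emph{cell} is a set $T_e(Q)$, where $Q$ is an axis-parallel box whose side lengths differ by a factor of at most $3$. Its \emph{mass} is its $\mu$-measure, and we ignore overlaps of measure zero. If $q$ is the center of $Q$, then $z=T_e(q)$ is the \emph{center} of the cell. Following \cite{Hab67}, a \emph{mirror pair} is $u=T_e(q+\xi)$, $u'=T_e(q-\xi)$ with $q+\xi\in Q$. By Taylor's formula there is $b=b(d)$ such that, in a cell of mass at most $2\delta^m$,
\begin{equation}\label{eq:mirror}
\|u-z\|\le b\delta\ \text{ for all points }u,\qquad \|u+u'-2z\|\le C\delta^2\ \text{ for all mirror pairs}.
\end{equation}

A cell can be divided into cells with any prescribed masses that add up to its mass and differ by a factor of at most $2$. Indeed, a list of at least two such masses splits into two lists, each with at least a third of the total. Take the largest entry alone if it is at least a third, and otherwise collect entries until a third is reached. Cut $Q$ across its longest side in that proportion. This preserves the factor $3$, and we repeat in both parts.

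\begin{lemma}\label{lem:round}
Let $d\ge3$ and $N\ge1$. Let $\Omega_1,\dots,\Omega_n$ be disjoint cells with masses $\mu_l\in[1/N,2/N]$ and total mass $\theta$. There are mirror pairs $(u_l,u_l')$, one in each cell, such that for all $f=\sigma_x\sigma_y$ with $x,y\in\mS$,
$$\Big|\sum_l\mu_l\frac{f(u_l)+f(u_l')}2-\int_{\bigcup_l\Omega_l}f\,d\mu\Big|\le CN^{-\gamma}\theta^{1/(18m)}.$$
\end{lemma}

\begin{proof}
Put $\delta=N^{-1/m}$. We start with many mirror pairs in each cell and repeatedly discard half of them.

\medskip
{\bf Step 1: one halving.} Suppose each cell carries $2M$ mirror pairs, whose points share its mass equally. Match them into $M$ couples of pairs. For a couple $i$, consisting of $(u,u')$ and $(v,v')$ in $\Omega_l$, let $z_i$ be the center of $\Omega_l$ and
$$D_if=N\mu_l\{f(u)+f(u')-f(v)-f(v')\}.$$
Keep the first pair if $\chi_i=1$ and the second if $\chi_i=-1$, and double its weight. The quadrature sum changes by $(4MN)^{-1}\sum_i\chi_iD_if$. Since $D_i$ vanishes on constants,
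\begin{equation}\label{eq:split}
D_i(\sigma_x\sigma_y)=g_i(x,y)+g_i(y,x)+\tilde g_i(x,y),
\end{equation}
where
$$g_i(x,y)=\sigma_y(z_i)D_i\sigma_x,\qquad \tilde g_i(x,y)=D_i\big[(\sigma_x-\sigma_x(z_i))(\sigma_y-\sigma_y(z_i))\big].$$
Let $I$ be any nonempty set of couples, so $|I|\le Mn\le MN\theta$. Let $\mG\subset\mR^I$ consist of all vectors $g(x,y)$ and $\tilde g(x,y)$, restricted to $I$, with $x,y\in\mS$. Put $\alpha=\sqrt{MN\delta^3}$. In Steps 2 and 3 we verify the hypothesis of Lemma \ref{lem:chain} with radius $C\alpha$ and
\begin{equation}\label{eq:H}
p=9m,\qquad H=C|I|^{3/2}N^{-1/2}.
\end{equation}

{\bf Step 2: counting couples near a hyperplane.} For $a\in\{b,b+1\}$, let $n_a(x)=\#\{i\in I:|z_i^Tx|\le a\delta\}$. The corresponding cells lie in a band of measure at most $C\delta$, so $n_a(x)\le CMN\delta$.

For unit vectors $z,z'$ at angle $\vartheta$,
$$\mu\{x:|z^Tx|\le a\delta,\ |z'^Tx|\le a\delta\}\le\frac{C\delta^2}{\delta+\sin\vartheta}.$$
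If $\sin\vartheta<4a\delta$, this is the bound for one band. Otherwise the projection of $x$ onto the plane of $z,z'$ lies in a parallelogram of area $4a^2\delta^2/\sin\vartheta$ inside the disc of radius $1/2$. On that disc the projection of $\mu$ has a bounded density, since $d\ge3$.

Fix $i$, and let $\vartheta_{ii'}$ be the angle between $z_i$ and $z_{i'}$. If $\delta+\sin\vartheta_{ii'}\le\rho$, the cell of $i'$ lies within $C\rho$ of $\pm z_i$. There are at most $CMN\min(1,\rho^m)\le CMN\rho^2$ such $i'$. Hence the $k$th smallest value of $\delta+\sin\vartheta_{ii'}$ is at least $c\sqrt{k/(MN)}$. Summing over $k\le|I|$ and $i\in I$ gives
\begin{equation}\label{eq:second}
\int n_{b+1}(x)^2\,d\mu(x)\le C\delta^2|I|^{3/2}(MN)^{1/2}.
\end{equation}

{\bf Step 3: covering.} By \eqref{eq:mirror}, $|D_i\sigma_x|\le C\delta$ and $|\tilde g_i|\le C\delta^2$. If $|z_i^Tx|>b\delta$, then $\sigma_x$ agrees with a linear function on the cell, and $|D_i\sigma_x|\le C\delta^2$. Thus
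\begin{equation}\label{eq:norms}
\|\tilde g(x,y)\|^2\le C\delta\alpha^2,\qquad \|g(x,y)\|^2\le C\delta^2n_b(x)+C\delta\alpha^2\le C\alpha^2.
\end{equation}
Let $t\le1$, $\|x-x'\|\le t\delta$ and $\|y-y'\|\le t$. Every entry of $g(x,y)-g(x',y')$ is at most $Ct\delta$ in absolute value, and at most $C\delta^2$ when $|z_i^Tx|>(b+1)\delta$. So
\begin{equation}\label{eq:incr}
\|g(x,y)-g(x',y')\|^2\le C(t^2+\delta)\alpha^2.
\end{equation}

First let $\sqrt\delta\le t\le1$. Call $x$ \emph{heavy} if $n_b(x)>t^2MN\delta$. By \eqref{eq:norms}, the ball of radius $Ct\alpha$ about $0$ contains every $\tilde g(x,y)$, and every $g(x,y)$ with $x$ not heavy. Let $X$ be a maximal $t\delta$-separated set of heavy points. The caps of radius $t\delta/2$ about them are disjoint, and $n_{b+1}>t^2MN\delta$ on these caps. By \eqref{eq:second},
$$|X|\,(t\delta)^m(t^2MN\delta)^2\le C\delta^2|I|^{3/2}(MN)^{1/2},\qquad\text{so}\qquad |X|\le C|I|^{3/2}N^{-1/2}t^{-m-4}.$$
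Combine $X$ with a $t$-net for $y$ of size $Ct^{-m}$. By \eqref{eq:incr}, at most $Ht^{-2m-4}\le Ht^{-9m}$ balls of radius $Ct\alpha$ cover the rest of $\mG$.

Now let $t<\sqrt\delta$. The maps $g$ and $\tilde g$ are Lipschitz in $(x,y)$ with constant $C\sqrt{MN}\le C\alpha t^{-3}$. A $t^4$-net of $\mS\times\mS$ therefore gives a cover by $Ct^{-8m}$ balls of radius $Ct\alpha$. This number is at most $Ht^{-9m}$, because $t^m\le N^{-1/2}$. This proves \eqref{eq:H}.

\medskip
{\bf Step 4: summing.} Start from $\chi=0$, and apply Lemma \ref{lem:chain} repeatedly to the set $I$ of coordinates that are not yet $\pm1$. A round costs $C\alpha(|I|/N)^{1/(18m)}$ and at least halves $|I|$. By \eqref{eq:split}, the resulting signs satisfy
$$\frac1{4MN}\Big|\sum_i\chi_iD_i(\sigma_x\sigma_y)\Big|\le\frac{C\alpha(M\theta)^{1/(18m)}}{MN}=CN^{-\gamma}\theta^{1/(18m)}M^{-1/2+1/(18m)}.$$
This is summable over $M=1,2,4,\dots$. The functions $\sigma_x\sigma_y$ are uniformly Lipschitz, so $2^k$ equidistributed mirror pairs per cell have a uniform error that tends to $0$ as $k\to\infty$. Start with $k$ large and halve $k$ times.
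\end{proof}

\subsubsection{Proof of Proposition \ref{prop:dir}}

\begin{proof}
Here constants may also depend on $B_0$. Write $r=\sum_eR_e$ with $R_e\in\{\lfloor r/(2d)\rfloor,\lceil r/(2d)\rceil\}$, so that $R_e\ge2B$. For $r\ge r_0$ there are faces with masses $R_e/r$. Say that a cell of mass $k/r$ has \emph{size} $k$. Divide each face into \emph{coarse} cells, all of size $2B$ except one whose size is in $[2B,4B)$. Their masses lie in $[1/N,2/N]$, where $N=r/(2B)$.

Suppose $d\ge3$. There are at least $N/2$ coarse cells, and we keep $n=\lceil NB^{-36m}\rceil$ of them. Their total mass $\theta$ is at least $B^{-36m}$. Divide each of the other coarse cells into \emph{fine} cells, all of size $2B_0$ except one whose size is in $[2B_0,4B_0)$. We now choose a mirror pair in every cell.
\begin{itemize}
\item On the fine cells, Lemma \ref{lem:round} gives error at most $Cr^{-\gamma}$.
\item If $n\ge2$, then $\theta\le4B^{-36m}$. On the kept cells, Lemma \ref{lem:round} gives error at most $C(B/r)^\gamma B^{-2}\le Cr^{-\gamma}$.
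\item If $n=1$, the kept cell has mass at most $4B/r$ and diameter at most $C(B/r)^{1/m}$. Any mirror pair gives error at most $C(B/r)^{d/m}$.
\end{itemize}

Suppose $d=2$. Keep all coarse cells, so that $\theta=1$, and take any mirror pairs. On the circle, $\sigma_x\sigma_y$ is Lipschitz and has a bounded second derivative away from at most four points. A cell containing one of these points contributes error $C(B/r)^2$. Every other cell contributes $C(B/r)^3$, since a mirror pair integrates affine functions on $Q$ exactly. The total is $C(B/r)^2$.

In both cases, give the two points of a cell of size $k$ the multiplicities $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. These are at least $B_0$, and at least $B$ in the kept cells, so $\theta(B)\ge\theta$. At most one cell per face has odd size. In such a cell, rounding moves mass $1/(2r)$ by a distance of at most $C(B/r)^{1/m}$, which adds at most $C(B/r)^{d/m}$ to the error.
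\end{proof}

\subsubsection{Proof of Proposition \ref{prop:len}}

\begin{proof}
We use Khintchine's representation of a decreasing density. Let $f$ be the density of $\chi_1^2$, and let $V$ have density $-vf'(v)=\frac12(1+v)f(v)$. Then $\mE V=2$. If $U$ is independent and uniform on $[0,1]$, then $UV$ has density $\int_s^\infty(-f')=f(s)$.

For $j\ge2$, define $a_j\in(0,2)$ by $\mE(V-2)\one\{a_j\le V\le2^j\}=0$. The $a_j$ decrease to $0$. Let $\tau$ be the first $j\ge2$ with $V\in[a_j,2^j]$. Given $\tau=j$, the mean of $V$ is $2$, so $UV$ has mean $1$ and a nonincreasing density on $[0,2^j]$. By complete mixability, any $n\ge2^j$ variables with this conditional law can be coupled to have sum $n$. Moreover,
$$(2-a_2)\,\mP(V<a_j)\le\mE(2-V)\one\{V<a_j\}=\mE(V-2)\one\{V>2^j\},$$
so $\mP(\tau>j)\le C\exp(-2^j/4)$ with an absolute $C$.

Take $d$ independent copies $(U_l,V_l,\tau_l)$, so that $S=\sum_lU_lV_l\sim\chi_d^2$. Let $p_j$ be the probability that $\max(j_0,\tau_1,\dots,\tau_d)=j$, and let $\lambda_j$ be the law of $S$ given this event. For $j>j_0$ we have $p_j\le d\,\mP(\tau>j-1)$, which gives (b). For (a), draw $(\tau_1,\dots,\tau_d)$ once, conditionally on this event. Then draw an $n$-tuple with sum $n$ for each $l$, independently, and add the $d$ tuples.
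\end{proof}

\subsection{Proofs of the main results}

\subsubsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
For $r<\max(r_0,8dB_0)$ the range of $\epsilon$ is empty once $C_d$ is large. Otherwise use Algorithm \ref{alg:block}. The law of $J$ is well defined, since $p_j/\theta(2^j)\le2^{36mj}p_j$.

Given $J=j>j_0$, a fraction $\theta(2^j)$ of the squared lengths has law $\lambda_j$ and the rest has law $\lambda_{j_0}$. Given $J=j_0$, all have law $\lambda_{j_0}$. After the random ordering, each $\|w_i\|^2$ therefore has law
$$\sum_{j>j_0}p_j\lambda_j+\Big(1-\sum_{j>j_0}p_j\Big)\lambda_{j_0}=\chi_d^2.$$
The Haar matrix makes the direction of $w_i$ uniform and independent of its length. So $w_i\sim N(0,I_d)$.

Rotating all weights does not change $\Delta$. If $B\le r/(8d)$, the squared lengths in cluster $i$ add up to $r_id$, and Proposition \ref{prop:dir} gives $\Delta\le C\{r^{-\gamma}+(B/r)^{d/m}\}$. Take $C_d\ge2C$ and $C_dr^{-\gamma}\le\epsilon\le1$. Then $\Delta>\epsilon$ forces $B>r/(8d)$ or $C(B/r)^{d/m}>\epsilon/2$. In either case
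$$B\ge t:=c\,r\epsilon^{1-1/d}.$$
Since $t\ge c\,C_d^{1-1/d}r^{1/2-1/d}$, we can make $t$ exceed any given constant by increasing $C_d$. Then
$$\mP(\Delta>\epsilon)\le\sum_{j:\,2^j\ge t}C2^{36mj}\exp(-2^j/8)\le e^{-t/16}.\qedhere$$
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Fix nonzero weights. Put $u_i=w_i/\|w_i\|$, $a_i=\|w_i\|^2/(rd)$ and $h(x)=\sum_ia_i|u_i^Tx|$. Define $\beta$ by $\int|u^Tx|\,d\mu(u)=\beta\|x\|$. Sum $\hat\mK-\mK$ over the four pairs $(\pm x,\pm y)$ and integrate over $y\sim\mu$. This gives
\begin{equation}\label{eq:zonoid}
\big|h(x)-\beta\|x\|\big|\le\frac{4\Delta}{d\beta}\|x\|.
\end{equation}
If $\Delta\le d\beta^2/8$, a multiple of $h$ lies between $1$ and $1+C\Delta$ on $\mS$, and the zonotope bound gives $\Delta\ge cr^{-\gamma}$. Otherwise this inequality is immediate.

For the tail, we construct a linear functional that detects the first weight. Let $\rho$ be a smooth probability density supported in $[1,2]$, and let $\psi(s)=\int\cos(s\xi)\rho(\xi)\,d\xi$, a Schwartz function. Let $G$ be a standard Gaussian vector in $u_1^\perp$. For $\omega\ge1$ and continuous $F$ that is positively homogeneous of degree one, put
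$$\Lambda F=\frac{\omega^2}2\int_\mR\psi''(\omega s)\,\mE F(G+su_1)\,ds.$$
Changing variables shows that $|\Lambda F|\le C\omega\sup_\mS|F|$.

Let $F_u(x)=|u^Tx|$, where $u\in\mS$ makes angle $\vartheta$ with $u_1$. If $\cos\vartheta=0$, then $\Lambda F_u=0$. Otherwise the second derivative of $s\mapsto|u^TG+s\cos\vartheta|$ is a point mass of size $2|\cos\vartheta|$ at $-u^TG/\cos\vartheta$. This location has law $N(0,\tan^2\vartheta)$. Integrating by parts twice, we get
$$\Lambda F_u=|\cos\vartheta|\int\exp\Big\{-\frac{\omega^2\xi^2\tan^2\vartheta}2\Big\}\rho(\xi)\,d\xi.$$
So $\Lambda F_{u_1}=1$, and $0\le\Lambda F_u\le\exp\{-\frac12\omega^2\sin^2\vartheta\}$ for all $u$. It follows that $\Lambda h\ge a_1$. Since $\mu\{\sin\vartheta\le s\}\le Cs^m$, it also follows that $\Lambda(\beta\|\cdot\|)=\int\Lambda F_u\,d\mu(u)\le C\omega^{-m}$. With \eqref{eq:zonoid},
$$a_1\le C\omega^{-m}+C\omega\Delta.$$
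If $\Delta\le\epsilon\le1$, the choice $\omega=\epsilon^{-1/d}$ gives $\|w_1\|^2\le Cr\epsilon^{1-1/d}$. In a Gaussian block $\|w_1\|^2\sim\chi^2_d$, so $\mP(\|w_1\|^2>s)\ge e^{-s/2}$ for all $s\ge0$. This proves the tail bound.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:free}}

\begin{proof}
In this proof all constants are absolute. We freeze a good independent sample and then resample its lengths by strata.

For $w\sim N(0,I_d)$ and $x,y\in\mS$, the variable $\sigma_x(w)\sigma_y(w)$ has sub-exponential norm at most $C$, and its increments have sub-exponential norm at most $C(\|x-x'\|+\|y-y'\|)$. The set $\mS\times\mS$ has $2^{-j}$-nets of size $e^{Cd(j+1)}$. For independent weights, chaining with Bernstein's inequality therefore gives
$$\mE\Delta\le C\sum_{j\ge0}2^{-j}\Big(\sqrt{\frac{d(j+1)}r}+\frac{d(j+1)}r\Big)\le C\sqrt{d/r}.$$
Let $F$ be the distribution function of $\chi_d^2$, and $F_r$ the empirical distribution function of the squared lengths. The fourth central moment of $\chi_d^2$ is at most $Cd^2$, so $F(s)(1-F(s))\le\min\{1,Cd^2(s-d)^{-4}\}$. Hence
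$$\mE\int|F_r-F|\le r^{-1/2}\int\sqrt{F(1-F)}\le C\sqrt{d/r}.$$
Fix a realization $v_1,\dots,v_r$, nonzero and ordered by length, for which $\Delta+\int|F_r-F|\le C\sqrt{d/r}$.

For $U$ uniform on $(0,1)$, put $S_i(U)=F^{-1}((i-1+U)/r)$. Apply a Haar orthogonal matrix to the vectors $\sqrt{S_i(U)}\,v_i/\|v_i\|$ and order them at random. This is a Gaussian block, and its error satisfies
$$\Delta\le C\sqrt{d/r}+Y(U),\qquad Y(U)=\frac1r\sum_i\big|S_i(U)-\|v_i\|^2\big|.$$
We have $\mE Y(U)=\int_0^1|F^{-1}-F_r^{-1}|=\int|F-F_r|$, so $Y(U_0)\le C\sqrt{d/r}$ for some $U_0\le1/2$. The intervals between $S_i(U)$ and $S_i(U_0)$ are disjoint for different $i$. Hence
$$Y(U)\le Y(U_0)+\max\{S_r(U),S_r(U_0)\}/r.$$
From $1-F(s)\le2^{d/2}e^{-s/4}$ we get $S_r(U_0)\le C(d+\log r)\le C\sqrt{dr}$, and so $\Delta\le C\sqrt{d/r}+S_r(U)/r$. If $\epsilon$ is at least a large enough multiple of $\sqrt{d/r}$, then
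$$\mP(\Delta>\epsilon)\le\mP(S_r(U)>r\epsilon/2)\le r2^{d/2}e^{-r\epsilon/8}\le e^{-r\epsilon/16}.\qedhere$$
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:exact}}

\begin{proof}
After rescaling $\mM$ and $\epsilon$, we may assume $c_\mM\le1$. Write $\pi k=\int k_w\,d\pi(w)$ for a measure $\pi$, and $\mathsf G=N(0,I_d)$. The finite sums of kernels $k_v$ form a convex cone whose closure contains $\mK=\mathsf Gk$, and $\Gamma(v)$ is the distance from $\mK-k_v$ to this cone. So $\Gamma$ is continuous, $\Gamma(0)=0$, and $\Gamma(\sqrt s\,v)\le s\Gamma(v)$ for $s\in[0,1]$. Evaluating at $(x,x)$ for a nonzero $x\in\mM$ shows that $\Gamma$ is unbounded. Thus $R=\sqrt{2E_\mM(\epsilon)}$ is positive and finite.

\medskip
{\bf Lower bound.} We always have $\Delta_\mM\ge\Gamma(w_1/\sqrt r)$. For every $R''>R$, the open set $\{\Gamma>\epsilon\}$ contains a ball within distance $R''$ of the origin. So every Gaussian block fails with probability at least $\exp\{-rR''^2/2-O(1)\}$.

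\medskip
{\bf Stratified samples.} For every $\eta\in(0,1)$ there is $L=L(\eta,d)$ with the following property. For every $n$ and every probability measure $\pi$ on $\{\|w\|\le\rho\}$, there are $w_1,\dots,w_n$, each with law $\pi$, such that almost surely
\begin{equation}\label{eq:strat}
\Big\|\frac1n\sum_ik_{w_i}-\pi k\Big\|_\mM\le\eta\int\|w\|^2d\pi+\frac{3L\rho^2}n.
\end{equation}
To see this, split $\mR^d$ into $L$ Borel cones, with unit vectors $z_l$ such that $\|k_w-\|w\|^2k_{z_l}\|_\mM\le\eta\|w\|^2/2$ on cone $l$. Represent the law of (cone index, squared length) under $\pi$ by a lexicographically nondecreasing function $(l(s),S(s))$ of a uniform $s\in(0,1)$. Put $s_i=(i-1+U)/n$ with $U$ uniform, draw $w_i$ from $\pi$ conditionally on the values $(l(s_i),S(s_i))$, and order the sample at random. Each function $S(s)\one\{l(s)=l\}$ has total variation at most $2\rho^2$, so its average over the $s_i$ is within $2\rho^2/n$ of its integral. Summing over $l$ gives \eqref{eq:strat}.

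\medskip
{\bf Upper bound.} Fix $0<R'<R$ and $\epsilon'$ with $(R'/R)^2\epsilon<\epsilon'<\epsilon$. If $\|v\|\le R'$, then $\Gamma(v)<\epsilon'$. A sum $k_{v_1}+\dots+k_{v_n}$ equals $\pi k$, where $\pi$ is the empirical measure of the points $\sqrt n\,v_i$. By smoothing $\pi$, we find a probability measure $\pi_v$ with bounded density and compact support such that
\begin{equation}\label{eq:comp}
\|k_v+\pi_vk-\mK\|_\mM<\epsilon'.
\end{equation}
By compactness, we can take $v\mapsto\pi_v$ to be Borel with finitely many values. Extend it to $\|v\|>R'$ by one of these values.

Choose $\eta$ and then $\tau>0$ so that $\eta d+3L\tau^2<\epsilon$. Let $A=\{\|w\|>\tau\sqrt r\}$ and $p=\mathsf G(A)$, so that $rp\to0$. Let $\bar\pi$ be the average of $\pi_{w/\sqrt r}$ over $w\sim\mathsf G(\cdot\mid A)$, and define
$$\mathsf G'=\frac{\mathsf G|_{A^c}-(r-1)p\,\bar\pi}{1-rp}.$$
For large $r$ this is a probability measure on $A^c$. Also $\mathsf G'k\to\mK$ and $\int\|w\|^2d\mathsf G'\to d$. Now draw the weights as follows.
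\begin{itemize}
\item With probability $1-rp$, take a stratified sample of size $r$ from $\mathsf G'$.
\item With probability $rp$, draw one weight $w\sim\mathsf G(\cdot\mid A)$ and put it in a uniformly random position. Fill the other positions with a stratified sample from $\pi_{w/\sqrt r}$.
\end{itemize}
Each weight has law $(1-rp)\mathsf G'+\mathsf G|_A+(r-1)p\bar\pi=\mathsf G$. In the first case, \eqref{eq:strat} gives $\Delta_\mM\le\eta d+3L\tau^2+o(1)<\epsilon$. In the second case, the measures $\pi_v$ have a common bounded support, so with a smaller $\eta$ the error in \eqref{eq:strat} is below $(\epsilon-\epsilon')/2$ for large $r$. By \eqref{eq:comp}, we then have $\Delta_\mM\le\epsilon$ for large $r$ unless $\|w\|>R'\sqrt r$. Therefore
$$\mP(\Delta_\mM>\epsilon)\le r\,\mathsf G\{\|w\|>R'\sqrt r\}=\exp\{-rR'^2/2+o(r)\}.$$
Letting $R'$ and $R''$ tend to $R$ completes the proof.
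\end{proof}

\end{document}
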